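\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\uno}{\mathbf 1}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\tp}{\mathrm{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp localization for nonsymmetric matrices]{Sharp localization of invariant subspaces of nonsymmetric matrices by a Hermitian landmark}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fasino and Tudisco localized the dominant eigenpair of a symmetric matrix $A$ from its Frobenius angle with a rank-one landmark $X$. We allow $A$ to be any square matrix and $X$ any Hermitian matrix, with no smallness assumption. When the eigenvalues of $A$ are ordered by real part, one inequality bounds the rotation of the Schur vectors of $A$ across all the spectral gaps of $X$ at once. We compute the best function that can appear in it, uniformly in the order of the matrices. A consequence is the bound $\|\sin\Theta\|_\fro\le\sqrt{1+\sqrt2}\,\|A-X\|_\fro/\delta$ for corresponding invariant subspaces, where $\delta$ is a spectral separation of $X$ alone and the constant is optimal. For $X=xx^*$ and $c=\cos(A,X)>0$ we obtain the exact eigenvector bound for every $c$. In that case $A$ has a simple dominant eigenvalue if $c^2>3/4$, and no leading eigenvector is orthogonal to $x$ if $c^2>7/12$. Both thresholds are optimal.
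\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Dominant eigenpairs, invariant subspaces, Schur form, Davis--Kahan theorem. \textit{MSC:} 15A18, 15A42, 15B48.

\section{Introduction}

Our starting point is a theorem of Fasino and Tudisco \cite[Thm.\ 2.1]{FT}, in which angles between matrices refer to the Frobenius inner product.

\begin{theorem}\label{thm:FT}
Let $A$ be real symmetric with largest eigenvalue $\lambda_1$, let $x\ne0$ be a real vector, and suppose $c=\cos(A,xx^\tp)>0$. Put $s=\sqrt{1-c^2}$ and $\mu=c\|A\|_\fro$. Then $0\le\lambda_1-\mu\le s\lambda_1$. If $c^2>\frac12$, then $\lambda_1$ is simple and dominant, and its eigenvector $v$ satisfies
$$
 \cos(v,x)^2\ge\tfrac12+\tfrac12\sqrt{2c^2-1}.
$$
\end{theorem}

This result asks for one easily computed number and for no information on the spectrum of $A$. However, the matrix must be symmetric, the landmark $xx^\tp$ must have rank one, and the angle must be small. The first restriction is the most serious. Eigenvectors of a nonsymmetric matrix have no variational characterization and may be arbitrarily ill conditioned.

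We show that an exact localization theorem holds without these restrictions. Let $A$ be any complex matrix, and let $X$ be Hermitian with eigenvalues $\xi_1\ge\dots\ge\xi_n$. Take nested invariant subspaces of $A$ belonging to its $k$ rightmost eigenvalues, for $k=1,\dots,n-1$. Let $m_k$ be the sum of the squared sines of the principal angles between the $k$th subspace and the span of the first $k$ eigenvectors of $X$. Our main result, Theorem \ref{thm:main}, is
\begin{equation}\label{eq:intro}
 \sum_{k=1}^{n-1}(\xi_k-\xi_{k+1})^2\,\Psi(m_k)\le\|A-X\|_\fro^2 .
\end{equation}
If $c=\cos(A,X)>0$, the right side can be lowered to $(1-c^2)\|X\|_\fro^2$. The function $\Psi$ is explicit, and it is the largest one for which \eqref{eq:intro} holds for all $n$. It satisfies $\Psi(m)\ge(\sqrt2-1)m$, with equality for infinitely many $m$.

The closest earlier results are of three kinds. For symmetric $A$ and $X$, Yu, Wang and Samworth \cite{YWS} gave a form of the Davis--Kahan theorem \cite{DK} that involves only a gap $\delta$ of $X$. Its Frobenius norm version is $\|\sin\Theta\|_\fro\le2\|A-X\|_\fro/\delta$. For the leading subspace, the curvature lemma of Vu and Lei \cite{VL} lowers the constant to $\sqrt2$. From \eqref{eq:intro} we get the constant $\sqrt{1+\sqrt2}<1.554$ for every matrix $A$ and every cluster of eigenvalues, and this value is optimal.

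For nonsymmetric $A$, the theorem of Stewart \cite{Stewart} and its refinement by Karow and Kressner \cite{KK} are local. They allow a non-Hermitian $X$ and can use the spectral norm, but for Hermitian $X$ they need $\|A-X\|_2<\delta/2$ or more. Other bounds depend on the position of the eigenvalues of $A$ \cite{LW}, or assume random noise \cite{CCF}. If $X$ is an orthogonal projector of rank $k$ and only the angle is known, the local theorems apply when $1-c^2<1/(4k)$. Inequality \eqref{eq:intro} is informative whenever $c>0$ and $1-c^2<\sqrt2-1$, whatever $k$ is.

Finally, Kahan \cite{Kahan} used the Schur form to bound the eigenvalues of a nearly Hermitian matrix in the Frobenius norm. We borrow that device in Lemma \ref{lem:schur} and Theorem \ref{thm:skew}. Combined directly with \cite{YWS}, it would give a $\sin\Theta$ bound with constant $2\sqrt2$. Our contribution is the exact solution of the extremal problem, for all angles and all gaps together.

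The rest of this section fixes the notation. Section \ref{sec:main} proves \eqref{eq:intro} and its optimality. Section \ref{sec:rankone} returns to rank-one landmarks and extends the claims of Theorem \ref{thm:FT} to nonsymmetric matrices. Section \ref{sec:signs} applies this extension to the signs of a dominant eigenvector.

\subsection{Frobenius angles and Schur bases}

Matrices are complex and $n\times n$, with $n\ge2$. We put $\langle A,B\rangle=\re\tr(AB^*)$ and $\cos(A,B)=\langle A,B\rangle/(\|A\|_\fro\|B\|_\fro)$. For vectors, $\cos(u,v)=|u^*v|/(\|u\|\|v\|)$. We write $y_+=\max\{y,0\}$. An eigenvalue is dominant if its modulus exceeds that of every other one.

The landmark $X$ is Hermitian, with eigenvalues $\xi_1\ge\dots\ge\xi_n$, orthonormal eigenvectors $x_1,\dots,x_n$ and gaps $\delta_k=\xi_k-\xi_{k+1}$. Unless we say otherwise, the eigenvalues of $A$ are labelled so that $\re\lambda_1\ge\dots\ge\re\lambda_n$, ties being broken arbitrarily.

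A \emph{Schur basis} of $A$ is an orthonormal basis $v_1,\dots,v_n$ with $v_i^*Av_i=\lambda_i$ which, after some reordering, brings $A$ to upper triangular form. An invariant subspace on which $A$ has the eigenvalues $\lambda_i$, $i\in I$, equals $\Span\{v_i:i\in I\}$ for some Schur basis. To see this, triangularize the restriction of $A$ and its compression to the orthogonal complement.

The numbers $w_{ij}=|v_i^*x_j|^2$ form a doubly stochastic matrix. If $\Theta_I$ is the diagonal matrix of principal angles between $\Span\{v_i:i\in I\}$ and $\Span\{x_i:i\in I\}$, then
\begin{equation}\label{eq:sin}
 \|\sin\Theta_I\|_\fro^2=\sum_{i\in I,\ j\notin I}w_{ij}=\sum_{i\notin I,\ j\in I}w_{ij}.
\end{equation}
We denote this number by $m_k$ when $I=\{1,\dots,k\}$.

\begin{remark}\label{rem:scale}
Suppose $c=\cos(A,X)>0$ and let $s=\sqrt{1-c^2}$. The minimum of $\|\tau A-X\|_\fro$ over real $\tau$ is $s\|X\|_\fro$, attained at $\tau=c\|X\|_\fro/\|A\|_\fro>0$. Multiplication by a positive number changes neither the Schur bases of $A$ nor the order of its eigenvalues.
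\end{remark}

\begin{lemma}\label{lem:schur}
Let $\ell_i=\re\lambda_i$. Then $\|A-X\|_\fro^2\ge\sum_iC_i$, where
$$
 C_i=\frac12\sum_jw_{ij}(\xi_j-\ell_i)^2+\frac12\Big(\sum_jw_{ij}\xi_j-\ell_i\Big)^2 .
$$
If $X$ is positive semidefinite, the same holds with $\ell_i=|\lambda_i|$.
\end{lemma}

\begin{proof}
Let $d_i=v_i^*Xv_i=\sum_jw_{ij}\xi_j$. In both cases $|\lambda_i-d_i|\ge|\ell_i-d_i|$. For $i\ne j$, at least one of $v_i^*Av_j$ and $v_j^*Av_i$ vanishes, whereas $|v_i^*Xv_j|=|v_j^*Xv_i|$. Therefore
$$
 \|A-X\|_\fro^2\ge\sum_i\Big((d_i-\ell_i)^2+\frac12\sum_{j\ne i}|v_j^*Xv_i|^2\Big).
$$
The inner sum is $\|Xv_i-\ell_iv_i\|^2-(d_i-\ell_i)^2$, so the $i$th term equals $C_i$.
\end{proof}

For the extremal examples we need a special case of Horn's theorem on diagonals \cite{Horn}.

\begin{theorem}\label{thm:horn}
A vector in $[0,1]^n$ whose entries sum to an integer $k$ is the diagonal of a real orthogonal projector of rank $k$.
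\end{theorem}

\section{Localization of invariant subspaces}\label{sec:main}

We first introduce $\Psi$ through a scalar minimization problem, which we then solve. For $t,y\in[0,1]$ and $m\ge0$ let
\begin{gather*}
 g_t(y)=\tfrac12y(1-y)+(y-t)_+^2,\qquad G_t(m)=\inf\sum_ig_t(y_i),\\
 \Psi(m)=\inf_{0\le t\le1}\big(G_t(m)+G_{1-t}(m)\big).
\end{gather*}
The infimum defining $G_t(m)$ runs over all finite lists of numbers $y_i\in[0,1]$ with sum $m$. It is clear that $G_t(m)$ is nonincreasing in $t$, and concatenating lists shows that it is subadditive in $m$.

\begin{lemma}\label{lem:G}
The following hold.
\begin{enumerate}
\item $G_t(m)\le m/2$.
\item $G_t(p)\le p(1-t)/2$ if $t\le p\le1$.
\item $\Psi(m)\ge(\sqrt2-1)m$, with equality if $\sqrt2\,m$ is an integer.
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting $m$ into $N\ge m$ equal parts gives $G_t(m)\le m/2+m^2/(2N)$. This proves the first claim, and the second for $t=0$. If $0<t\le p$, split $p$ into $\lfloor p/t\rfloor$ equal parts $y$. Then $t\le y<2t$, so
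$$
 g_t(y)-\tfrac12y(1-t)=\tfrac12(y-t)(y-2t)\le0 .
$$
Summing over the parts proves the second claim.

For the third, put $\kappa_t=\frac12-(2-\sqrt2)t$. If $y\le t$, then $g_t(y)\ge\frac12(1-t)y\ge\kappa_ty$. If $y\ge t$, then
$$
 g_t(y)-\kappa_ty=\tfrac12(y-\sqrt2\,t)^2 .
$$
Hence $G_t(m)\ge\kappa_tm$, and $\kappa_t+\kappa_{1-t}=\sqrt2-1$ for every $t$. Equality is reached with $t=\frac12$ and all parts equal to $1/\sqrt2$.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $m>0$, $r=\lfloor m\rfloor$ and $f=m-r$. Then $\Psi(m)$ is the least of the numbers
\begin{equation}\label{eq:I}
 F(h)=m-\frac{m^2}{2h}+\frac{(m-h)_+^2}{h},\qquad h=\frac{ab}{a+b},
\end{equation}
for integers $a,b\ge m$, and, only when $m>1$, of the numbers
\begin{equation}\label{eq:II}
 \frac{m+f(1-f)}2-\frac{m^2(b-r)}{2b(b+r)},
\end{equation}
for integers $b\ge m$ with $(1-f)(b+r)\ge m$. In particular,
\begin{equation}\label{eq:psi01}
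 \Psi(m)=\begin{cases}
 m-m^2, & 0\le m\le\frac12,\\
 m^2-m+\frac12, & \frac12\le m\le\sqrt{2/3},\\
 \frac34m^2-m+\frac23, & \sqrt{2/3}\le m\le1 .
 \end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Call a \emph{configuration} a number $t\in[0,1]$ together with two lists $(p_j)$ and $(q_i)$ in $[0,1]$, each with sum $m$. Its cost is $\sum_jg_t(p_j)+\sum_ig_{1-t}(q_i)$, and $\Psi(m)$ is the infimum of the costs.

We first check that the stated numbers are costs. If the lists consist of $b$ entries $p=m/b$ and $a$ entries $q=m/a$, the cost is
$$
 m-\frac{m^2}{2h}+b(p-t)_+^2+a(q-1+t)_+^2 .
$$
The minimum over $t\in[0,1]$ of the last two terms is $h(p+q-1)_+^2$. Since $p+q=m/h$, we obtain \eqref{eq:I}. Now let $m>1$ and replace the second list by $r$ ones followed by $f$. For $t\le1-f$ the cost is
\begin{equation}\label{eq:convex}
 \tfrac12\big(m-m^2/b+f(1-f)\big)+b(m/b-t)_+^2+rt^2 .
\end{equation}
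This strictly convex function of $t$ has its minimum \eqref{eq:II} at $t=m/(b+r)$. The restriction on $b$ says that this point satisfies $t\le1-f$.

Conversely, fix $N\ge m$ and consider configurations whose lists have $N$ entries each. Zero entries are allowed and cost nothing. Among those of least cost, choose one that minimizes $\sum p_j^2+\sum q_i^2$. We have $g_t'(y)=\frac12-t+|y-t|$, so for $y<z$ the difference $g_t'(z)-g_t'(y)$ has the sign of $y+z-2t$. Consequently, if two entries of $(p_j)$ have sum less than $2t$, moving them apart at constant sum strictly lowers the cost. If their sum is at least $2t$, replacing them by their mean does not raise it.

Suppose that $(p_j)$ has entries $0<y<z$. By our choice, $y+z<2t$ and $z=1$. It follows that $t>\frac12$ and $y<t$. The value $y$ occurs only once, since two copies could be moved apart. So either the nonzero entries of $(p_j)$ are all equal, or they are $r\ge1$ ones and $f$, with $0<f<t$ and $t>\frac12$. The same holds for $(q_i)$ with $1-t$ in place of $t$. Thus at most one list is of the second kind. If neither is, the cost is at least one of the numbers \eqref{eq:I}. Otherwise, by symmetry, we may assume that $(q_i)$ is of the second kind. Then $t<1-f$, so $t$ is a local minimizer of \eqref{eq:convex} on $[0,1]$. Hence $t=m/(b+r)$, and the cost is one of the numbers \eqref{eq:II}. Since $N$ is arbitrary, $\Psi(m)$ is the infimum of the stated numbers.

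This infimum is attained. Indeed, $F(h)=m^2/(2h)-m+h$ for $h\le m$, and $F$ is increasing for $h\ge m/\sqrt2$. If $b\ge3m+1$, lowering $b$ by one leaves $h\ge3m/4$ and so lowers $F$. The same goes for $a$, hence only finitely many pairs matter. In \eqref{eq:II}, the subtracted term is positive for large $b$ and tends to zero.

Finally, let $m\le1$. The three smallest values of $h$ are $\frac12,\frac23,\frac34$, and larger ones are irrelevant because $m/\sqrt2<\frac34$. For $m\le1/\sqrt2$ the best value is $\frac12$. For $m>1/\sqrt2$ we use
$$
 F(h')-F(h)=(h'-h)\Big(1-\frac{m^2}{2hh'}\Big),\qquad h<h'\le m .
$$
It shows that $\frac23$ is better than $\frac12$ exactly when $m^2>\frac23$, and that $\frac34$ is no better than $\frac23$ when $m\ge\frac34$. For $m<\frac34$ the latter fact follows from $m/\sqrt2<\frac23$. This gives \eqref{eq:psi01}.
\end{proof}

The next lemma distributes the quantity $C_i$ of Lemma \ref{lem:schur} among the gaps of $X$. When $\delta_k>0$, let $t_k(\ell)$ be the point of $[0,1]$ nearest to $(\ell-\xi_{k+1})/\delta_k$. It is a nondecreasing function of $\ell$.

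\begin{lemma}\label{lem:gaps}
Let $\ell\in\mathbb R$, let $w_1,\dots,w_n\ge0$ have sum one, and put $p_k=w_1+\dots+w_k$ and $t_k=t_k(\ell)$. Then
$$
 C:=\frac12\sum_jw_j(\xi_j-\ell)^2+\frac12\Big(\sum_jw_j\xi_j-\ell\Big)^2
 \ge\sum_{k:\ \delta_k>0}\delta_k^2M_k,
$$
where $M_k=\max\{G_{t_k}(p_k),\,G_{1-t_k}(1-p_k)\}$.
\end{lemma}

\begin{proof}
Consider first the gaps $(\xi_{k+1},\xi_k)$ that do not contain $\ell$. If $\ell\le\xi_{k+1}$, then $t_k=0$. Since $G_0(p_k)\le p_k/2$ and $G_1(1-p_k)\le g_1(1-p_k)\le p_k/2$, we get $M_k\le p_k/2$. Likewise $M_k\le(1-p_k)/2$ if $\ell\ge\xi_k$. In both cases, $2M_k$ is at most the sum of those $w_j$ for which the gap lies between $\ell$ and $\xi_j$. So these gaps together contribute at most $\frac12\sum_jw_jL_j^2$, where $L_j$ is the total length of those among them that lie between $\ell$ and $\xi_j$. If no gap contains $\ell$, we are done, because $L_j\le|\xi_j-\ell|$.

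Otherwise $\ell$ lies in exactly one gap, say the $k$th. By translation and scaling we may assume that $\xi_{k+1}=0$, $\xi_k=1$ and $\ell=t\in(0,1)$. Put $p=p_k$ and write $\xi_j=z_j+y_j$, where $z_j=1$ and $y_j\ge0$ for $j\le k$, while $z_j=0$ and $y_j\le0$ for $j>k$. Then $L_j=|y_j|$. It remains to show that $R=C-\frac12\sum_jw_jy_j^2$ is at least $M_k$.

Let $0\le\sigma\le t$. Applying $\frac12u^2\ge\sigma u-\frac12\sigma^2$ to the second term of $C$, we find
$$
 R\ge\frac12\sum_jw_j(z_j-t)^2+\sum_jw_jy_j(z_j-t+\sigma)+\sigma(p-t)-\frac{\sigma^2}2 .
$$
Each product $y_j(z_j-t+\sigma)$ is nonnegative. Therefore
$$
 R\ge\tfrac12p(1-p)+\tfrac12(p-t)^2+\sigma(p-t)-\tfrac12\sigma^2 .
$$
If $p\le2t$, the choice $\sigma=(p-t)_+$ gives $R\ge g_t(p)\ge G_t(p)$. If $p>2t$, the choice $\sigma=t$ and Lemma \ref{lem:G} give
$$
 R\ge\tfrac12p-t^2\ge\tfrac12p(1-t)\ge G_t(p).
$$
The reflection $\xi\mapsto1-\xi$ preserves $R$ and turns $(t,p)$ into $(1-t,1-p)$. Hence $R\ge G_{1-t}(1-p)$ as well.
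\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A$ be any matrix and let $X$ be Hermitian. For a Schur basis of $A$, let $m_1,\dots,m_{n-1}$ be defined by \eqref{eq:sin}. Then:
\begin{enumerate}
\item we have
\begin{equation}\label{eq:main}
 \sum_{k=1}^{n-1}\delta_k^2\,\Psi(m_k)\le\|A-X\|_\fro^2 ,
\end{equation}
and if $c=\cos(A,X)>0$ the right side can be replaced by $s^2\|X\|_\fro^2$, where $s=\sqrt{1-c^2}$;
\item if $X$ is positive semidefinite, the same holds when the eigenvalues of $A$ are labelled by nonincreasing modulus;
\item for every $m>0$ there are a real orthogonal projector $X$, of some order $n$ and rank $k<n$, a real matrix $A$ with nonnegative eigenvalues and $c>0$, and a Schur basis of $A$, such that
$$
 m_k=m,\qquad \|A-X\|_\fro^2=s^2\|X\|_\fro^2=\Psi(m).
$$
If $m\le1$, one can take $k=1$ and $n\le3$.
\end{enumerate}
\end{theorem}

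\begin{proof}
Let $\ell_i=\re\lambda_i$ for the first claim and $\ell_i=|\lambda_i|$ for the second, so that $\ell_1\ge\dots\ge\ell_n$. Put $p_{ik}=\sum_{j\le k}w_{ij}$. Lemma \ref{lem:schur}, followed by Lemma \ref{lem:gaps} for each $i$, yields
$$
 \|A-X\|_\fro^2\ge\sum_{k:\ \delta_k>0}\delta_k^2
 \Big(\sum_{i>k}G_{t_k(\ell_i)}(p_{ik})+\sum_{i\le k}G_{1-t_k(\ell_i)}(1-p_{ik})\Big).
$$
Fix $k$ and let $t=t_k(\ell_k)$. Then $t_k(\ell_i)\le t$ for $i>k$, and $1-t_k(\ell_i)\le1-t$ for $i\le k$. By \eqref{eq:sin},
$$
 \sum_{i>k}p_{ik}=\sum_{i\le k}(1-p_{ik})=m_k .
$$
By monotonicity and subadditivity, the expression in parentheses is at least $G_t(m_k)+G_{1-t}(m_k)\ge\Psi(m_k)$. This proves \eqref{eq:main}. The version with $s$ follows from Remark \ref{rem:scale}.

For the last claim, Lemma \ref{lem:psi} provides a configuration $t$, $(p_1,\dots,p_b)$, $(q_1,\dots,q_k)$ of cost $\Psi(m)$. When $m\le1$, it can be chosen with $k=1$ and $b\le2$. The vector
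$$
 d=(1-q_1,\dots,1-q_k,p_1,\dots,p_b)
$$
has sum $k$. By Theorem \ref{thm:horn} it is the diagonal of a real orthogonal projector $X$ of rank $k$. Let $A$ be the upper triangular matrix that agrees with $X$ above the diagonal and has
$$
 a_{ii}=\max\{d_i,t\}\quad(i\le k),\qquad a_{ii}=\min\{d_i,t\}\quad(i>k).
$$
The first $k$ coordinate vectors span an invariant subspace for the $k$ largest eigenvalues of $A$, and $m_k=\sum_{i\le k}(1-d_i)=m$. Since $X^2=X$, the squares of the entries of $X$ below the diagonal sum to $\frac12\sum_id_i(1-d_i)$. Hence
$$
 \|A-X\|_\fro^2=\sum_jg_t(p_j)+\sum_ig_{1-t}(q_i)=\Psi(m).
$$
Taking $h\ge m$ in \eqref{eq:I} shows that $\Psi(m)<m\le k=\|X\|_\fro^2$, which forces $c>0$. The first claim and Remark \ref{rem:scale} now give $\Psi(m)\le s^2\|X\|_\fro^2\le\|A-X\|_\fro^2$, so equality holds throughout.
\end{proof}

The extremal matrices may have $\lambda_k=\lambda_{k+1}$, but optimality does not depend on such ties. Adding a small positive number to $a_{11},\dots,a_{kk}$ makes the leading invariant subspace of dimension $k$ unique. It leaves $m_k$ unchanged and alters $\|A-X\|_\fro$ as little as we wish.

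Because all gaps appear together in \eqref{eq:main}, clusters in the interior of the spectrum obey the same linear bound as the leading one.

\begin{corollary}\label{cor:DK}
Let $A$ be any matrix and let $X$ be Hermitian. Let $I$ be a nonempty proper subset of $\{1,\dots,n\}$ with $\delta=\min_{i\in I,\,j\notin I}|\xi_i-\xi_j|>0$. Let $\Theta$ collect the principal angles between $\Span\{x_i:i\in I\}$ and any invariant subspace on which $A$ has the eigenvalues $\lambda_i$, $i\in I$. Then
$$
 \|\sin\Theta\|_\fro\le\sqrt{1+\sqrt2}\;\frac{\|A-X\|_\fro}{\delta}.
$$
If $c>0$, the numerator can be replaced by $s\|X\|_\fro$. The constant is optimal, already for real matrices of order two.
\end{corollary}

\begin{proof}
Choose a Schur basis with $\Theta=\Theta_I$. Let $B$ be the set of those $k<n$ for which exactly one of $k$ and $k+1$ lies in $I$. Then $\delta_k\ge\delta$ for $k\in B$. Take $i\in I$ and $j\notin I$. If $i<j$, there is a $k$ with $i\le k<j$, $k\in I$ and $k+1\notin I$, and $w_{ij}$ occurs in the first formula \eqref{eq:sin} for $m_k$. If $i>j$, there is a $k$ with $j\le k<i$, $k\notin I$ and $k+1\in I$, and $w_{ij}$ occurs in the second formula. No $k$ is of both types, so
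$$
 \|\sin\Theta\|_\fro^2\le\sum_{k\in B}m_k\le\frac{1+\sqrt2}{\delta^2}\sum_{k\in B}\delta_k^2\,\Psi(m_k)
$$
by Lemma \ref{lem:G}. Now apply Theorem \ref{thm:main}. Its third claim, with $m=1/\sqrt2$, gives a case of equality; there $k=b=1$.
\end{proof}

Explicitly, equality holds for $I=\{1\}$ and
$$
 X=xx^\tp,\quad x=\begin{pmatrix}\cos\theta\\ \sin\theta\end{pmatrix},\quad
 A=\frac12\begin{pmatrix}1&\sin2\theta\\0&1\end{pmatrix},\quad \sin^2\theta=\frac1{\sqrt2}.
$$
When $X$ is an orthogonal projector of rank $k$ and $c>0$, the corollary says that the mean of the $k$ squared sines is at most $(1+\sqrt2)s^2$.

\section{The dominant eigenpair of a nonsymmetric matrix}\label{sec:rankone}

From now on $X=xx^*$ with $\|x\|=1$. We give two extensions of Theorem \ref{thm:FT}. The first uses only the angle between $A$ and $X$.

\begin{theorem}\label{thm:rankone}
Let $A$ be any matrix with $c=\cos(A,X)>0$. Put $s=\sqrt{1-c^2}$ and $\mu=c\|A\|_\fro$. Then:
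\begin{enumerate}
\item if $c^2>\frac34$, the eigenvalue $\lambda_1$ is simple and dominant, and it is real when $A$ is real;
\item if $c^2>\frac34$, then
$$
 \frac{2c+\sqrt{4c^2-3}}3\le\frac{\re\lambda_1}{\|A\|_\fro}\le1,
 \qquad
 \frac{|\re\lambda_1-\mu|}{\re\lambda_1}\le2s^2;
$$
\item if $v$ is a right or left eigenvector for an eigenvalue of largest real part, or of largest modulus, then
$$
 \cos(v,x)^2\ge\begin{cases}
 \frac12+\frac12\sqrt{4c^2-3}, & \frac34\le c^2\le1,\\[2pt]
 \frac12-\frac12\sqrt{3-4c^2}, & \sqrt{2/3}-\frac16\le c^2\le\frac34,\\[2pt]
 \frac13-\frac23\sqrt{2-3c^2}, & \frac7{12}\le c^2\le\sqrt{2/3}-\frac16 .
 \end{cases}
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\|A\|_\fro=1$, so that $\|cA-X\|_2\le\|cA-X\|_\fro=s$. Let $s<\frac12$. By the Bauer--Fike theorem \cite[Ch.\ IV]{SS}, every matrix on the segment from $X$ to $cA$ has its eigenvalues in the two disjoint closed disks of radius $s$ centred at $1$ and $0$. By continuity the first disk contains exactly one eigenvalue of $cA$, counting multiplicity. Since $1-s>s$, this eigenvalue is both dominant and rightmost. The first claim follows, and moreover
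$$
 \ell:=\re\lambda_1\ge\frac{1-s}c=\sqrt{\frac{1-s}{1+s}}>\frac1{\sqrt3}.
$$

Write $A$ and $X$ in an orthonormal basis whose first vector $v_1$ is an eigenvector for $\lambda_1$, and put $y^2=1-\cos(v_1,x)^2$ with $y\ge0$. The first columns contribute $\ell(1-y^2)$ to $\langle A,X\rangle$. The remaining columns of $A$ have Frobenius norm at most $\sqrt{1-\ell^2}$, and those of $X$ have Frobenius norm $y$. Thus
\begin{equation}\label{eq:ell}
 c\le\ell(1-y^2)+y\sqrt{1-\ell^2}\le\ell+\frac{1-\ell^2}{4\ell},
\end{equation}
that is, $3\ell^2-4c\ell+1\ge0$. The roots of this quadratic have product $\frac13$, and $\ell>1/\sqrt3$. So $\ell$ is at least the larger root, and clearly $\ell\le1$. Taking reciprocals and using $c\ge\sqrt{4c^2-3}$, we get
$$
 -s^2\le c-1\le\frac\mu\ell-1\le2c^2-c\sqrt{4c^2-3}-1\le2s^2 .
$$
This completes the second claim.

For a right eigenvector, choose a Schur basis with $v_1$ parallel to $v$. Theorem \ref{thm:main} gives
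$$
 \Psi\big(1-\cos(v,x)^2\big)\le s^2 .
$$
By \eqref{eq:psi01}, $\Psi$ increases from $0$ to $\frac5{12}$ on $[0,1]$. Inverting its three branches proves the third claim. For a left eigenvector, replace $A$ by $A^*$.
\end{proof}

The first claim is a standard perturbation argument, and the first line of the third claim lies within the scope of the local theory \cite{KK}. The other two lines concern angles at which the leading eigenvalue may be multiple or defective. Observe also that the relative error in the second claim is quadratic in $s$, whereas in Theorem \ref{thm:FT} it is linear.

Both thresholds in the theorem are optimal. Consider
$$
 A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\ \ x=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}
 \qquad\text{and}\qquad
 A=\begin{pmatrix}2+\tau&0&0\\0&2&3\\0&0&2\end{pmatrix},\ \ x=\frac1{\sqrt2}\begin{pmatrix}0\\1\\1\end{pmatrix}.
$$
The first pair has $c^2=\frac34$ and a double eigenvalue. In the second, $c^2$ takes every value in $(0,\frac7{12}]$ as $\tau$ ranges over $[0,\infty)$, and the leading eigenvector $e_1$ is orthogonal to $x$. For each $c^2\ge\frac7{12}$, the eigenvector bound is attained, by the last claim of Theorem \ref{thm:main}.

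The interval for $\re\lambda_1$ is exact as well. Its upper end is attained by $A=vv^*$, where $\cos(v,x)^2=c$. For its lower end $\ell$, put $y=\sqrt{1-\ell^2}/(2\ell)$ and $x=(\sqrt{1-y^2},y)^\tp$. The matrix with columns $\ell e_1$ and $\sqrt{1-\ell^2}\,x$ has norm one and leading eigenvalue $\ell$, and it gives equality in \eqref{eq:ell}.

\medskip
For symmetric $A$, Theorem \ref{thm:FT} has a lower threshold for dominance and a better eigenvector bound than Theorem \ref{thm:rankone}. The second extension accounts for this difference. The departure from symmetry can be measured by an angle, which is added to the angle in Theorem \ref{thm:FT}.

\begin{theorem}\label{thm:skew}
Write $A=S+K$, with $S$ Hermitian and $K$ skew-Hermitian, and suppose $\|K\|_\fro<\|S\|_\fro$. Let $\beta$ be the angle between $S$ and $X$, and let $\gamma=\arcsin(\|K\|_\fro/\|S\|_\fro)$. If $\beta+\gamma<\pi/4$, then:
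\begin{enumerate}
\item $(\re\lambda_1)^2>\sum_{i>1}|\lambda_i|^2$, so that $\lambda_1$ is simple and dominant;
\item $\cos\gamma\,\cos(\beta+\gamma)\,\|S\|_\fro\le\re\lambda_1\le\|S\|_\fro$;
\item the right and left eigenvectors $v$ for $\lambda_1$ satisfy
$$
 \cos(v,x)^2\ge\tfrac12+\tfrac12\sqrt{2\cos^2(\beta+\gamma)-1}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\|S\|_\fro=1$. Since $A^*$ has the same angles $\beta$ and $\gamma$, it suffices to treat right eigenvectors. Work in a Schur basis with $v_1$ parallel to $v$, and adjust its phases so that $x$ has real coordinates. The diagonal part of $S$ is $H=\mathrm{diag}(\re\lambda_i)$. Let $\eta$ be the angle in $[0,\pi/2]$ with $\|H\|_\fro=\cos\eta$ and $\|S-H\|_\fro=\sin\eta$. Corresponding off-diagonal entries of $S$ and $K$ have equal moduli, hence
$$
 \sum_i(\im\lambda_i)^2=\sin^2\gamma-\sin^2\eta=\sin(\gamma-\eta)\sin(\gamma+\eta).
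$$
In particular $\eta\le\gamma$. The angle between $H$ and $S$ is $\eta$, so the angle between $H$ and $X$ is at most $\beta+\eta<\pi/4$. Theorem \ref{thm:FT}, applied to $H$, gives the third claim and
$$
 \cos\eta\,\cos(\beta+\eta)\le\re\lambda_1\le\|H\|_\fro\le1 ,
$$
which implies the second. It also follows that
$$
 (\re\lambda_1)^2-\sum_{i>1}|\lambda_i|^2\ge\cos^2\eta\,\cos(2\beta+2\eta)-\sin(\gamma-\eta)\sin(\gamma+\eta).
$$
From $\beta+\gamma<\pi/4$ we get $\cos(2\beta+2\eta)>2\sin(\gamma-\eta)\cos(\gamma-\eta)$. Moreover,
$$
 2\cos^2\eta\,\cos(\gamma-\eta)\ge2\cos\eta\,\cos\gamma>1 .
$$
So $\cos^2\eta\,\cos(2\beta+2\eta)>\sin(\gamma-\eta)$, and the first claim follows.
\end{proof}

For $\gamma=0$ this is Theorem \ref{thm:FT} in the range $c^2>\frac12$. The hypothesis and the eigenvector bound are optimal for every pair of angles. Given $0<\beta+\gamma\le\pi/4$, choose $\theta\in(0,\pi/4]$ with $\sin2\theta=\sqrt2\sin(\beta+\gamma)$, and let $x=(\cos\theta,\sin\theta)^\tp$. Let $D$ and $E$ be the diagonal and off-diagonal parts of $xx^\tp$, so that $\|E\|_\fro=\sin(\beta+\gamma)$. The upper triangular matrix with symmetric part
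$$
 S=\cos\gamma\,\frac{D}{\|D\|_\fro}+\sin\gamma\,\frac{E}{\|E\|_\fro}
$$
has the prescribed angles. Its leading eigenvector $e_1$ attains the bound, and its two eigenvalues coincide when $\beta+\gamma=\pi/4$.

\section{The signs of a dominant eigenvector}\label{sec:signs}

Let $\uno$ be the vector of ones. For a nonzero symmetric matrix $A$, the condition $\uno^\tp A\uno\ge\sqrt{(n-k)^2+k^2}\,\|A\|_\fro$ with $1\le k<n/2$ guarantees a dominant eigenvector with at least $n-k+1$ nonnegative entries. This is due to Tarazaga, Raydan and Hurman \cite{TRH} for $k=1$, and to Fasino and Tudisco \cite{FT} in general. Nonsymmetric matrices with Perron--Frobenius properties and some negative entries are studied in \cite{JT}. As an illustration of Theorem \ref{thm:rankone}, we record the exact constant when symmetry is dropped. The counting argument is that of \cite[Sec.\ 3]{FT}.

\begin{theorem}\label{thm:signs}
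Let $A\ne0$ be real, and suppose that for an integer $1\le k<n/2$
\begin{equation}\label{eq:signs}
 \uno^\tp A\uno\ge\sqrt{n^2-nk+k^2}\;\|A\|_\fro .
\end{equation}
Then the spectral radius of $A$ is a simple and dominant eigenvalue. Its right and left eigenvectors, suitably oriented, each have at least $n-k$ positive entries and at most $k-1$ negative ones. If \eqref{eq:signs} is strict, they have at least $n-k+1$ positive entries.
\end{theorem}

\begin{proof}
With $x=\uno/\sqrt n$, condition \eqref{eq:signs} gives $c>0$ and $4c^2-3\ge(1-2k/n)^2>0$. By Theorem \ref{thm:rankone}, $\lambda_1$ is positive, simple and dominant, and each of the two eigenvectors $v$ satisfies $\cos(v,\uno)^2\ge(n-k)/n$. This inequality is strict if \eqref{eq:signs} is. Take $v$ real with $v^\tp\uno>0$, and let $N$ be the number of its positive entries. The Cauchy--Schwarz inequality gives $\cos(v,\uno)^2\le N/n$, strictly if $v$ has a negative entry. Hence $N\ge n-k$, and $N=n-k$ is possible only if \eqref{eq:signs} is an equality and $v$ has no negative entries.
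\end{proof}

No smaller constant can be used in \eqref{eq:signs}. Let $J$ denote a block of ones, and take
$$
 A=\begin{pmatrix}J&J\\O&J\end{pmatrix}
$$
with diagonal blocks of orders $n-k$ and $k$. Then $\uno^\tp A\uno=\|A\|_\fro^2=n^2-nk+k^2$, so \eqref{eq:signs} is an equality. The dominant right eigenvector $v$ consists of $n-k$ ones followed by $k$ zeros. Let $Q$ be a small rotation in the plane of $v$ and $\uno$ that moves $v$ away from $\uno$. Then $QAQ^\tp$ comes arbitrarily close to satisfying \eqref{eq:signs}, but its dominant eigenvector $Qv$ has $n-k$ positive and $k$ negative entries.

\end{document}
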